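# Bounding Barrier-Free Mode Separation via the Moment Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Tolkowsky, Meidler and Zuk score the mode separation of a density by SSA, the integrated squared autocorrelation of its canonical diffusion. The score is $1$ for an isotropic Gaussian and grows when barriers appear. We ask how large it can be when there is no barrier at all, that is, when the density is log-concave. We answer in three settings. (i) On the line, and for isotropic linear mixtures of independent sources in any dimension, the maximum is exactly $\frac{1024}{15\pi}-20=1.7299\ldots$. It is attained by the exponential law, whose relaxation times follow a size-biased Marchenko–Pastur distribution. (ii) Every isotropic log-concave density has SSA at most $1.85$. This locates the maximum to within 7% in every dimension. (iii) For arbitrary covariance, SSA is between one and three times that of the covariance-matched Gaussian. The proofs bound the resolvent of the diffusion through the eigenvalues of the moment-map Stein kernel. They also give a stability form of the inequality behind the sharp thin-shell theorem.

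## 1 Introduction

A barrier makes a diffusion slow, but a slow diffusion need not have met a barrier. The SSA score $S(f)$ of [1] measures slowness, so reading it as mode separation requires knowing how much slowness can arise in other ways. The authors of [1] observe that anisotropy and a flat-topped shape both lift $S(f)$ above the Gaussian value $1$. They do not ask whether such effects have a ceiling.

Unimodality imposes none (Proposition 1). We therefore take *barrier-free* to mean log-concave, so that the energy $-\log f$ is convex. The constant that governs this class is
$$S_*=\frac{1024}{15\pi}-20=1.7299\ldots$$
It is the exact maximum on the line and for isotropic independent-source models (Theorem 1). Under arbitrary dependence the isotropic maximum lies in $[S_*,1.85]$ (Theorem 3), and we do not determine it exactly. Anisotropy acts on a log-concave density as it does on a Gaussian, up to a factor $3$ (Theorem 4).

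SSA is quadratic in the spectral measure, so a sharp bound on a single relaxation time does not yield a sharp bound on SSA. We instead control the resolvent at every positive argument. Lemma 2 reduces this to a question about one random eigenvalue of a Stein kernel, and we compare that eigenvalue with an exponential variable. The comparison is exact on the line (Theorem 2) and approximate in all dimensions (Proposition 2).

## 2 Related Work

**Prior bounds on log-concave relaxation.** Klartag and Lehec studied the spectral measure of the coordinate functions [4] and proved $\sum_i\|x_i\|_{H^{-1}}^2\le Cd$ for isotropic log-concave laws [5]. Chen and Klartag [2] obtained the sharp constant $C=2$, and Letwin [3] gave an anisotropic version. In the normalization of Section 3, these results imply $S(f)\le2$ for isotropic $f$ and $S(f)\le 2\operatorname{tr}\Sigma^2/d$ in general. They are the best earlier bounds we know of. The second is of order $d^{1/3}$ when one variance is $d^{2/3}$ and the others are equal, whereas our bound then stays $O(1)$.

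The Kannan–Lovász–Simonovits theorem [6–8] bounds the longest relaxation time. Its isotropic constant is at least $5$, by an example of Bizeul reported in [9].

**Prior tools.** Moment measures are due to Cordero-Erausquin and Klartag [10, 11], and Fathi [12] identified the associated Stein kernel. Our energy estimate extends the third-derivative computation of [2] from the quadratic function to arbitrary functions of the Hessian. Combining such an estimate with the Brascamp–Lieb inequality is also an idea of [2]. The exponential law corresponds to reflected Brownian motion, whose correlation function is classical [13]. Variational formulas for correlation times are standard; see for example [14]. We pass to linear mixtures by the projection argument familiar from Poincaré constants of convolutions [15].

## 3 Problem setup and the relaxation law

Let $f$ be a density on $\mathbb R^d$ with covariance $\Sigma$, either log-concave or smooth and positive. SSA is similarity invariant [1], so we normalize $\mathbb E X=0$ and $\operatorname{tr}\Sigma=d$. We call $f$ *isotropic* if $\Sigma=I$. The canonical diffusion is then
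$$dX_\tau=\tfrac12\nabla\log f(X_\tau)\,d\tau+dW_\tau .$$
Precisely, its generator is $-\frac12\mathcal A$, where $\mathcal A$ is the operator of the closure of the form $\mathbb E|\nabla u|^2$ on $C_c^\infty(\mathbb R^d)$. If the support has a boundary, the process reflects there. For the stationary process,
$$\rho(\tau)=\tfrac1d\,\mathbb E\langle X_0,X_\tau\rangle,\qquad S(f)=\int_0^\infty\rho(\tau)^2\,d\tau .$$

**Definition 1 (Relaxation law).** The probability measure $\nu_f$ on $(0,\infty)$ is given by $\frac1d\sum_i\langle x_i,\varphi(\mathcal A)x_i\rangle=\int\varphi(1/t)\,\nu_f(dt)$. Its *resolvent* is
$$R_f(\lambda)=\int\frac{t}{1+\lambda t}\,\nu_f(dt),\qquad\lambda\ge0 .$$

For a discrete spectrum, $\nu_f$ puts the weight $w_k$ of [1] at $t=1/(2\mu_k)$. In general,
$$\rho(\tau)=\int e^{-\tau/2t}\,\nu_f(dt),\qquad S(f)=\iint\frac{2tt'}{t+t'}\,\nu_f(dt)\,\nu_f(dt'). \tag{1}$$
We define $R_\nu$ and $S(\nu)$ by the same formulas for any law $\nu$ on $(0,\infty)$.

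**Lemma 1 (Resolvent comparison).**

1. *For $\lambda>0$, $\;d\,R_f(\lambda)=\sup_u\mathbb E\big[2\langle X,u\rangle-\lambda|u|^2-|\nabla u|^2\big]$, over $u\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ or over the form domain.*
2. *If $R_\nu\le cR_{\nu'}$ on $(0,\infty)$, then $S(\nu)\le c^2S(\nu')$.*
3. *If normalized densities $f_n$ converge weakly to a normalized $f$, then $R_f(\lambda)\le\liminf R_{f_n}(\lambda)$ for $\lambda\ge0$. If $S(f)<\infty$, then also $S(f)\le\liminf S(f_n)$.*

(Proof: Appendix A.1.)

**Proposition 1 (A floor, and no unimodal ceiling).** *At every lag, $\rho$ is at least the autocorrelation of $\mathcal N(0,\Sigma)$. Hence $S(f)\ge S(\mathcal N(0,\Sigma))$. The symmetric unimodal density $(1-\eta)\mathcal N(0,1)+\eta\,\mathcal N(0,1/\eta)$ has $S\ge1/(80\eta)$ for $0<\eta<1$.* (Proof: Appendix A.2.)

**The moment-map Stein kernel.** Call $f$ *regular* if $f=e^{-V}\mathbf 1_K$, where $K$ is bounded, open and convex, and $V$ is smooth and convex near $\overline K$. There is then a smooth convex $\psi$ whose gradient pushes $e^{-\psi(y)}dy$ forward to $f$ [10, 11]. Put
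$$H(x)=\nabla^2\psi\big((\nabla\psi)^{-1}(x)\big).$$
Let $\mathsf h$ be a uniformly chosen eigenvalue of $H(X)$, where $X\sim f$. It is positive and bounded, with $\mathbb E\mathsf h=1$.

**Lemma 2 (From the kernel to the resolvent).** *Let $f$ be regular, $\lambda>0$, and $F$ smooth on $[0,\infty)$ with $F(0)=0$. Then*
$$\lambda^2R_f(\lambda)\le\lambda-\mathbb E\,\Psi(\mathsf h),\qquad \Psi(u)=2F(u)-F(u)^2-\frac1\lambda\int_0^uF'^2 . \tag{2}$$
(Proof: Appendix B.3.)

## 4 The exponential law: a sharp ceiling

For $\lambda\ge0$, let $\kappa\ge0$ solve $\kappa(1+\kappa)=\lambda$. The centered exponential law has
$$\nu_*(dt)=\frac{\sqrt{t(4-t)}}{2\pi}\,\mathbf 1_{[0,4]}(t)\,dt,\qquad R_*(\lambda)=\frac1\lambda-\frac{\kappa}{\lambda^2(1+\kappa)}=\frac{2+\kappa}{(1+\kappa)^3}, \tag{3}$$
and $S(\nu_*)=S_*$ (Appendix C.1). Thus $\nu_*$ is the Marchenko–Pastur law of ratio one, weighted by $t$.

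**Theorem 1 (Sharp ceiling).** *Let $X=AZ$, where $AA^\top=I_d$ and $Z_1,\dots,Z_n$ are independent, centered, log-concave variables of variance one. The density $f$ of $X$ satisfies*
$$R_f(\lambda)\le R_*(\lambda)\quad\text{for all }\lambda\ge0,\qquad 1\le S(f)\le S_* .$$
*Products of exponentials attain the upper bounds in every dimension. In particular, every log-concave density on the line has $S(f)\le S_*$, with equality only for affine images of the exponential law.* (Proof: Appendix C.3.)

Some sources may be Gaussian, so the class is closed under the noising used by score-based models. Adding a little Gaussian noise to a product of exponentials, Lemma 1(3) shows that $S_*$ is also the supremum over smooth positive members of the class.

The main step is the following inequality.

**Theorem 2 (Exponential domination of the Stein kernel).** *Let $f$ be log-concave on $\mathbb R$ with mean zero and variance one, and let $h(x)=f(x)^{-1}\int_x^\infty yf(y)\,dy$. Then*
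$$\mathbb E\,e^{-\beta h(X)}\le\frac1{1+\beta}\qquad\text{for all }\beta\ge0 .$$
*The exponential law gives equality for every $\beta$.* (Proof: Appendix C.2.)

The second-order term at $\beta=0$ is $\mathbb Eh^2\le2$, the one-dimensional case of [2].

## 5 Arbitrary dependence: dimension-free ceilings

For isotropic log-concave $f$, the theorem of [2] states that
$$\varepsilon(f):=1-\tfrac12R_f(0)=1-\tfrac14\int_0^\infty\rho(\tau)\,d\tau$$
is nonnegative.

**Theorem 3 (Isotropic ceiling).** *Every isotropic log-concave density, in every dimension, satisfies*
$$S(f)\le1.85\qquad\text{and}\qquad S(f)\le\big(1+\sqrt{\varepsilon(f)}\,\big)^2S_* .$$
(Proof: Appendix D.1.)

By the second bound, near-extremizers of [2] asymptotically obey the ceiling $S_*$. Both bounds come from a stability estimate for $\mathsf h$. Write $P(u)=\Pr(\mathsf h>u)$ and $\Pi(u)=\mathbb E(\mathsf h-u)_+$. The identity $P=\Pi$ is the memoryless property, which characterizes the standard exponential law.

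**Proposition 2 (Approximate memorylessness).** *Let $f$ be regular and isotropic. For every smooth $g$ on $[0,\infty)$,*
$$2\int_0^\infty g\,(P-\Pi)\,du-\int_0^\infty u\,g^2P\,du\;\le\;1-\tfrac12\,\mathbb E\mathsf h^2 . \tag{4}$$
(Proof: Appendix B.4.)

The case $g=0$ is the main estimate of [2]. The general case says that near-equality there forces the eigenvalues of $H$ to be nearly exponentially distributed.

**Theorem 4 (Anisotropic ceiling).** *Every log-concave density with covariance $\Sigma$ satisfies*
$$S(\mathcal N(0,\Sigma))\le S(f)\le3\,S(\mathcal N(0,\Sigma)).$$
(Proof: Appendix D.2.)

The reference value is explicit. If $c_1,\dots,c_d$ are the eigenvalues of $\Sigma$, normalized to sum to $d$, the Gaussian has relaxation law $\sum_i(c_i/d)\,\delta_{c_i}$. Its SSA is therefore $2d^{-2}\sum_{i,j}c_i^2c_j^2/(c_i+c_j)$.

## 6 Examples

**Values below the ceiling.** The uniform law has relaxation times $12/(\pi k)^2$ with weights $96/(\pi k)^4$, for odd $k$, which gives $S\approx1.19$. This already exceeds the cutoff $1.1$ used for the image experiments of [1]. The largest score reported in those experiments, $1.54$, is below $S_*$. Those scores are computed after a nonlinear embedding, so our theorems do not apply to them directly. The comparison shows only that scores of this size can arise with neither barriers nor anisotropy.

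**A value above the ceiling.** The two-component mixture in the mode-count sweep of [1] has covariance $\operatorname{diag}(4.5,0.5,\dots,0.5)$ in $d=10$. The matched Gaussian has $S=17/9$. By Theorem 4, no log-concave density with this covariance exceeds $17/3\approx5.67$. The reported score is $6.09$.

## 7 Discussion

For a log-concave density, the covariance determines SSA up to a factor $3$, whatever the dimension. Under the whitened diffusion discussed in [1], every density becomes isotropic, so a population score above $1.85$ rules out log-concavity.

**Scope and limitations.** The bounds concern the population score. The upper bounds also cover its finite-horizon truncations, which are smaller, but they do not account for sampling or score error. Exceeding a ceiling need not mean that there are several modes, as Proposition 1 shows. The constant $S_*$ is sharp. We do not claim this for $1.85$ or $3$.

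**Future directions.** We conjecture that $R_f\le R_*$ for every isotropic log-concave density. By Lemma 2, it would suffice to prove $\mathbb E\operatorname{tr}e^{-\beta H}\le d/(1+\beta)$. Averaging over directions may be essential, since the exponential law does not maximize the Poincaré constant in high dimensions [9].

## A Relaxation Law

This appendix proves the two statements that do not use log-concavity.

### A.1 Proof of Lemma 1

(1) Complete the square in the quadratic form of $\lambda+\mathcal A$, one coordinate at a time.

(2) The pairing
$$\langle\nu,\nu'\rangle=\iint\frac{2tt'}{t+t'}\,\nu(dt)\,\nu'(dt')=2\int R_\nu(1/t')\,\nu'(dt')$$
is symmetric. Using the hypothesis twice gives
$$\langle\nu,\nu\rangle\le c\langle\nu',\nu\rangle=c\langle\nu,\nu'\rangle\le c^2\langle\nu',\nu'\rangle. \tag{5}$$

(3) By part (1), $R_f(\lambda)$ is a supremum of weakly continuous functionals of $f$. So is $R_f(0)=\sup_{\lambda>0}R_f(\lambda)$. The pairing above is the $L^2$ inner product of two autocorrelation functions. Fatou's lemma and Cauchy–Schwarz therefore give
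$$S(f)\le\liminf\,\langle\nu_{f_n},\nu_f\rangle\le\liminf\sqrt{S(f_n)S(f)}.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

Choose coordinates that diagonalize $\Sigma$. The function $x_i$ has squared norm $c_i$ and energy $1$. Jensen's inequality for its spectral measure gives $\langle x_i,e^{-\tau\mathcal A/2}x_i\rangle\ge c_ie^{-\tau/2c_i}$, which is the Gaussian value.

Now let $d=1$, and let $m_k$ be the standardized moments. Testing with multiples of $x^3$ gives $R_f(\lambda)\ge m_4^2/(\lambda m_6+9m_4)$. Since $R_f(\lambda)=\int_0^\infty e^{-\lambda t}\rho(2t)\,dt$, Cauchy–Schwarz gives $S\ge4\lambda R_f(\lambda)^2$. At $\lambda=9m_4/m_6$ we obtain $S\ge m_4^3/(9m_6)$.

The mixture has raw moments $M_2\le2$, $M_4\ge3/\eta$ and $M_6\le30/\eta^2$. Hence $S\ge M_4^3/(9M_2^3M_6)\ge1/(80\eta)$. $\blacksquare$

## B Moment Map

This appendix lists the facts we import, proves an energy estimate, and derives Lemma 2 and Proposition 2 from it.

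### B.1 Known facts

Write $\Gamma(g)=\langle H\nabla g,\nabla g\rangle$. Let $\nabla^*v=\langle\nabla V,v\rangle-\operatorname{div}v$ be the adjoint of the gradient, applied to matrix fields row by row. For regular $f$, the following facts are in [2, Section 2, equation (23), Lemmas 3.3 and A.1].

- **(M1)** $H$ is smooth, positive definite and bounded on $K$. For $u\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, $\mathbb E\langle X,u\rangle=\mathbb E\langle H,\nabla u\rangle$. In particular, $\nabla^*H=x$ and $\mathbb EH=\Sigma$.
- **(M2)** The tensor $T_{ijl}=\sum_mH_{jm}\partial_mH_{il}$ is symmetric, being the third derivative of $\psi$.
- **(M3)** $\operatorname{Var}g\le\mathbb E\Gamma(g)$ for bounded smooth $g$ on $K$, and $\mathbb E\Gamma(H_{il})<\infty$.
- **(M4)** There are $\chi_n\in C_c^\infty(K)$ with $0\le\chi_n\le1$, $\chi_n\to1$ almost everywhere, and $\mathbb E\Gamma(\chi_n)\to0$.

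They are stated there for isotropic $f$. They extend to any covariance because $X\mapsto LX$ sends $H$ to $LHL^\top$. In the same way, [3, Theorem 2.5] gives, for every symmetric matrix $B$,
$$\mathbb E\operatorname{tr}(BHBH)\le2\operatorname{tr}(B\Sigma B\Sigma). \tag{6}$$
Combining (M1) with Lemma 1(1) and completing the square gives
$$R_f(0)\le\mathbb E\mathsf h^2. \tag{7}$$

Every log-concave density is a weak limit of regular ones with the same mean and covariance: convolve with a Gaussian, restrict to a large ball, and correct by an affine map. By Lemma 1(3), upper bounds on $R_f$ need only be proved for regular $f$.

### B.2 An energy estimate

For a smooth function $k$, write $k[a,b]$ for the average of $k'$ between $a$ and $b$. At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(h_1,\dots,h_d)$. By (M2) and the Daleckii–Krein formula for the derivative of a matrix function,
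$$\partial_j\,k(H)_{il}=k[h_i,h_l]\,\frac{T_{ijl}}{h_j}. \tag{8}$$
Define
$$Q_k=\sum_{i,j,l}\partial_jk(H)_{il}\;\partial_lH_{ij}=\sum_{i,j,l}\frac{k[h_i,h_l]}{h_jh_l}\,T_{ijl}^2 .$$

**Lemma 3.** *If $f$ is regular and $k$ is smooth and nondecreasing with $k(0)=0$, then*
$$\mathbb E\,Q_k+\mathbb E\operatorname{tr}\big(Hk(H)\nabla^2V\big)\le\mathbb E\operatorname{tr}k(H).$$
*Both integrands on the left are nonnegative.*

*Proof.* Let $v,w$ be smooth vector fields on $K$, with $v$ compactly supported. Since $\partial_j\nabla^*w=\nabla^*\partial_jw+(\nabla^2V\,w)_j$, two integrations by parts give
$$\mathbb E[\nabla^*v\,\nabla^*w]=\mathbb E\Big[\sum_{j,l}\partial_jv_l\,\partial_lw_j+\langle\nabla^2V\,v,w\rangle\Big]. \tag{9}$$
Take $v=\chi_nk(H)e_i$ and $w=He_i$, and sum over $i$. As $\nabla^*w=x_i$, the left side becomes $\mathbb E[\chi_n\operatorname{tr}k(H)]$. The right side becomes
$$\mathbb E\,\chi_n\big[Q_k+\operatorname{tr}(Hk(H)\nabla^2V)\big]+\mathbb E\sum_{i,j}\partial_j\chi_n\,\frac{k(h_i)}{h_i}\,T_{iij}.$$
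The ratio $k(h_i)/h_i$ is bounded, and $\sum_{i,l}\Gamma(H_{il})=\sum_{i,j,l}T_{ijl}^2/h_j$. The last integrand is therefore bounded in absolute value by a constant times
$$\Gamma(\chi_n)^{1/2}\Big(\sum_{i,l}\Gamma(H_{il})\Big)^{1/2}. \tag{10}$$
By (M3) and (M4), its expectation tends to zero. Fatou's lemma finishes the proof. $\blacksquare$

### B.3 Proof of Lemma 2

Let $M$ be a smooth matrix field compactly supported in $K$. Then
$$\mathbb E\langle X,u\rangle=\mathbb E\langle X-\lambda^{-1}\nabla^*M,u\rangle+\lambda^{-1}\mathbb E\langle M,\nabla u\rangle .$$
Insert this in Lemma 1(1) and complete both squares. Since $\mathbb E\langle X,\nabla^*M\rangle=\mathbb E\operatorname{tr}M$, we get
$$\lambda^2d\,R_f(\lambda)\le\lambda d-\mathbb E\big[2\operatorname{tr}M-|M|^2-\lambda^{-1}|\nabla^*M|^2\big]. \tag{11}$$

Take $M=\chi_nF(H)$, and put $k(u)=\int_0^uF'^2$. By (8) and (9),
$$\mathbb E|\nabla^*M|^2=\mathbb E\,\chi_n^2\Big[\sum_{i,j,l}\frac{F[h_i,h_l]\,F[h_i,h_j]}{h_jh_l}\,T_{ijl}^2+\operatorname{tr}\big(F(H)^2\nabla^2V\big)\Big]+o(1).$$
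Here the terms containing derivatives of $\chi_n$ are
$$2\chi_n\sum_{i,j}\partial_j\chi_n\,\frac{F(h_i)}{h_i}\,F[h_i,h_j]\,T_{iij}\qquad\text{and}\qquad\sum_iF(h_i)^2(\partial_i\chi_n)^2 .$$
They are bounded by constant multiples of (10) and of $\Gamma(\chi_n)$, which justifies the $o(1)$.

Cauchy–Schwarz gives $F[a,b]^2\le k[a,b]$ and $F(u)^2\le u\,k(u)$. Hence
$$F[h_i,h_l]\,F[h_i,h_j]\le\tfrac12\big(k[h_i,h_l]+k[h_i,h_j]\big).$$
The weight $T_{ijl}^2/(h_jh_l)$ is symmetric in $j$ and $l$. So the expression multiplying $\chi_n^2$ is at most $Q_k+\operatorname{tr}(Hk(H)\nabla^2V)$. Lemma 3 now gives $\limsup_n\mathbb E|\nabla^*M|^2\le\mathbb E\operatorname{tr}k(H)$. Letting $n\to\infty$ in (11) proves (2). $\blacksquare$

### B.4 Proof of Proposition 2

Put $G(u)=\int_0^u(1-g)$ and $k(u)=\int_0^utG'(t)^2dt$. By Cauchy–Schwarz and the convexity of $1/t$,
$$G[a,b]^2\le\tfrac12\Big(\frac1a+\frac1b\Big)k[a,b].$$
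By (8) and symmetry in $i$ and $l$, it follows that $\sum_{i,l}\Gamma(G(H)_{il})\le Q_k$. Then (M3) and Lemma 3 give
$$\sum_{i,l}\operatorname{Var}G(H)_{il}\le\mathbb E\operatorname{tr}k(H).$$

For a lower bound, apply $\operatorname{Var}Y\ge2\operatorname{Cov}(Y,Y')-\operatorname{Var}Y'$ with $Y=G(H)_{il}$ and $Y'=H_{il}$. Since $\mathbb EH=I$, we obtain $\mathbb E\,\Theta(\mathsf h)\le0$, where
$$\Theta(u)=2G(u)(u-1)-(u-1)^2-k(u).$$
Now $\Theta(0)=-1$ and $\Theta'=1+B_g$, with
$$B_g(u)=2g(u)-1-\int_0^u(2g-1)-u\,g(u)^2 .$$
Since $\int P=1$, this says
$$\int_0^\infty B_g\,P\,du\le0. \tag{12}$$
By Fubini, the left side equals $\int(2g-1)(P-\Pi)-\int ug^2P$. Finally $\int(P-\Pi)=1-\frac12\mathbb E\mathsf h^2$, which gives (4). $\blacksquare$

## C Sharp Ceiling

This appendix computes the exponential case and proves Theorems 2 and 1, in that order.

### C.1 The exponential law

Let $f(x)=e^{-x-1}$ on $(-1,\infty)$. The function
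$$u(x)=\frac1\lambda\Big(x+\frac{e^{-\kappa(x+1)}}{\kappa}\Big)-\frac1{\lambda^2}$$
solves $\lambda u-u''+u'=x$ with $u'(-1)=0$. Thus $R_f(\lambda)=\mathbb E[Xu]=\lambda^{-1}\big(1-(1+\kappa)^{-2}\big)=R_*(\lambda)$.

The Marchenko–Pastur law $t^{-1}\nu_*(dt)$ has the Catalan numbers as moments, and it integrates $(1+\lambda t)^{-1}$ to $(1+\kappa)^{-1}$. It follows that $\nu_*$ has resolvent $R_*$, which proves (3). It also follows that the first three moments of $\nu_*$ are $2$, $5$ and $14$. Since
$$2R_*(1/t)=2t-2t^2-t^3+t^2\sqrt{t^2+4t},$$
we find
$$S(\nu_*)=4-10-14+\frac1{2\pi}\int_0^4t^3\sqrt{16-t^2}\,dt=\frac{1024}{15\pi}-20 .$$

### C.2 Proof of Theorem 2

First let $f$ be regular, with support $[l,r]$. Then $H=h$. This function is smooth on $[l,r]$ and satisfies $h'=hV'-x$, so it has simple zeros at both endpoints.

**Step 1: an auxiliary function.** Define
$$s(x)=\frac1{h(x)f(x)}\int_x^r(h-1)f .$$
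Since $\mathbb Eh=1$, the integral vanishes at both endpoints, so $s$ is smooth on $[l,r]$. Put $p=sh'$. Integration by parts gives, for smooth $\varphi$,
$$\mathbb E[(h-1)\varphi(h)]=\mathbb E[h\,\varphi'(h)\,p]. \tag{13}$$

Consider the operator
$$Du=hu''+(h'-x)u'=\frac{(h^2fu')'}{hf}.$$
It is symmetric with respect to $hf\,dx$, with no boundary terms. Differentiating $hs'-xs=1-h$ and $h'=hV'-x$ gives
$$Ds=s-h',\qquad Dh=2h'^2+h^2V''-h .$$
In particular, $\frac12D(s^2)=s^2-p+hs'^2$.

**Step 2: a weighted identity.** Fix $\beta>0$, and let $a(u)=1-e^{-\beta u}$ and $w(u)=a(u)/u$. Then $w$ is smooth on $[0,\infty)$, with $w'\le0$ and $a''\le0$. Below, $a$, $w$ and their derivatives are evaluated at $h$. Since $2w'+hw''=a''$,
$$D\big(w(h)\big)=a''h'^2+w'h^2V''-hw' .$$
Symmetry of $D$ gives $\mathbb E[hw\,D(s^2)]=\mathbb E[hs^2D(w(h))]$. Using $h^2w'=ha'-a$, this becomes
$$\mathbb E\Big[\tfrac12(a+ha')s^2-\tfrac12ha''p^2-ap\Big]=-\mathbb E\Big[ah\,s'^2-\tfrac12h^3w'V''s^2\Big]\le0. \tag{14}$$

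**Step 3: a differential inequality.** On the left of (14), the coefficients of $s^2$ and $p^2$ are nonnegative. Substituting $s^2\ge2p-h'^2$ and $p^2\ge2p-1$ gives
$$\mathbb E[h(a'-a'')p]-\tfrac12\mathbb E[(a+ha')h'^2]+\tfrac12\mathbb E[ha'']\le0 .$$
By (13), the first term is $\mathbb E[(h-1)(a-a')]$. Lemma 3 with $k(u)=ua(u)$ gives $\mathbb E[(a+ha')h'^2]\le\mathbb E[ha]$. Therefore
$$\mathbb E\big[(h-1)(a-a')+\tfrac12h(a''-a)\big]\le0 .$$
The integrand equals
$$\tfrac12h-1+e^{-\beta h}\big[(1+\beta)-\tfrac12(1+\beta)^2h\big].$$
With $\Lambda(\beta)=\mathbb Ee^{-\beta h}$, the inequality reads
$$\frac d{d\beta}\big[(1+\beta)^2\Lambda(\beta)\big]\le1 .$$
Integrating from $\Lambda(0)=1$ gives $\Lambda(\beta)\le1/(1+\beta)$.

For general $f$, the approximations $f_n$ of Appendix B.1 converge to $f$ in $L^1$ and pointwise inside the support. Also $h_nf_n\to hf$ pointwise. The bound therefore passes to the limit. For the exponential law, $h(x)=x+1$ and equality holds. $\blacksquare$

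### C.3 Proof of Theorem 1

**The line.** Apply Lemma 2 with $F(u)=1-e^{-\kappa u}$. Then
$$\Psi(u)=\frac{1+2\kappa}{2(1+\kappa)}\big(1-e^{-2\kappa u}\big). \tag{15}$$
Theorem 2 gives $\mathbb E\Psi(h)\ge\kappa/(1+\kappa)$. By (3), $R_f\le R_*$ for regular $f$, and hence for all log-concave $f$.

**Linear mixtures.** Fix $i\le d$ and $u\in C_c^\infty(\mathbb R^d)$. Put $U(z)=u(Az)$ and $b=A^\top e_i$. Then $|b|=1$ and $|\nabla U(z)|=|\nabla u(Az)|$. The functions $U_j=\mathbb E[U\mid Z_j]-\mathbb EU$ are bounded and Lipschitz. Orthogonality gives $\sum_j\mathbb EU_j^2\le\mathbb EU^2$, and Jensen's inequality gives $\mathbb EU_j'^2\le\mathbb E(\partial_jU)^2$. Hence
$$\mathbb E\big[2X_iu-\lambda u^2-|\nabla u|^2\big]\le\sum_j\mathbb E\big[2b_jZ_jU_j-\lambda U_j^2-U_j'^2\big]\le\sum_jb_j^2R_*(\lambda)=R_*(\lambda).$$
So $R_f\le R_*$. Lemma 1(2) and Proposition 1 give $1\le S(f)\le S_*$. For a product of exponentials, each coordinate has relaxation law $\nu_*$, so the upper bounds are attained.

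**Equality on the line.** Suppose $S(f)=S_*$. Equality in (5) gives $R_f(1/t)=R_*(1/t)$ for almost every $t\in(0,4)$. By analyticity $R_f=R_*$, so $R_f(0)=2$.

For a regular density, $\mathbb E[hD(s^2)]=0$. Using $s^2\ge2p-h'^2$, then (13), and Lemma 3 with $k(u)=u^2/2$, we get
$$\mathbb E[h^2s'^2]=\mathbb E[h(p-s^2)]\le\mathbb E[hh'^2]-\mathbb E[hp]\le1-\tfrac12\mathbb Eh^2 .$$
Along regular approximations $f_n$ of $f$, the right side tends to zero, by (7) and Lemma 1(3). The functions
$$h_nf_n(x)=\mathbb E_n[X\mathbf 1_{X>x}],\qquad h_nf_ns_n(x)=\mathbb E_n\big[(X(X-x)-1)\mathbf 1_{X>x}\big]$$
converge to the corresponding functions for $f$. The first converges locally uniformly, and log-concave densities of variance one are uniformly bounded. So $h_n^2f_n$ is eventually bounded below on each compact interval inside the support. It follows that $s=\lim s_n$ is a constant $c$.

Differentiating $c\,hf=\int_x^\infty(h-1)f$ gives $h=1+cx$. The bound (7) uses only the Stein identity, so it holds for $f$ and gives $c^2\ge1$. On the other hand, $(hf)'=-xf$ gives $V''=(1-c^2)/(1+cx)^2$, so $c^2\le1$. Thus $c=\pm1$ and $V'=c$. Since $hf$ vanishes at both ends of the support, the support is $\{1+cx>0\}$, and $f$ is exponential. $\blacksquare$

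## D Dimension-Free Ceilings

This appendix proves Theorems 3 and 4 by choosing the function $F$ in Lemma 2.

### D.1 Proof of Theorem 3

**Step 1: $R_f(1/2)\le0.96$.** We may assume that $f$ is regular. Write $v=u/4$ and $y=1/(1+v)$, and choose
$$\lambda=\tfrac12,\qquad F(u)=\tfrac32(1-y),\qquad g(u)=\tfrac38(1-3y^4).$$
The functions in (2) and (12) are then
$$\Psi'=-\tfrac38y^2+\tfrac98y^3-\tfrac9{32}y^4,\qquad B_g=\tfrac{11}4+\tfrac7{16}v+\tfrac38y^3-\tfrac{45}8y^4-\tfrac{81}{16}vy^8 .$$
Consequently,
$$12800\Big(\Psi'+\tfrac{13}{160}B_g-\tfrac{13}{50}\Big)=-468+455v-4800y^2+14790y^3-9450y^4-5265vy^8 .$$
Multiplying by $(1+v)^8$ gives the polynomial
$$\begin{aligned}&72-1204v+9736v^2+632v^3-14780v^4\\&\quad-8368v^5+7576v^6+8996v^7+3172v^8+455v^9 .\end{aligned}$$
It is positive for $v\ge0$, because it equals
$$\begin{aligned}&(1-15v+17v^2)^2\,(50+111v+105v^2+51v^3+12v^4+v^5)\\&\quad+22+185v+11v^2+482v^3+1703v^4\\&\quad+253v^5+163v^6+118v^7+214v^8+166v^9 .\end{aligned}$$
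So $\Psi'\ge\frac{13}{50}-\frac{13}{160}B_g$. Integrating against $P$ and using (12) gives $\mathbb E\Psi(\mathsf h)\ge0.26$. By (2), $R_f(1/2)\le2-4(0.26)=0.96$.

**Step 2: from two resolvent values to SSA.** Now let $f$ be any isotropic log-concave density. Put $r=R_f(1/2)$. Proposition 1 and Step 1 give $\frac23\le r\le0.96$. Let $t,t'$ be independent with law $\nu_f$. By [2], or by (7) and (4) with $g=0$, we have $\mathbb Et\le2$.

Set $z=(t-2)/(t+2)$, and define $z'$ likewise. Then $\mathbb E(1+z)=r$, and
$$\frac{tt'}{t+t'}=\frac{(1+z)(1+z')}{1-zz'}=(1+z)(1+z')(1+zz')+z^2z'^2\,\frac{tt'}{t+t'} .$$
Taking expectations and using $\frac{tt'}{t+t'}\le\frac12\sqrt{tt'}\le\frac1{16}(t+2)(t'+2)$, we get
$$\tfrac12S(f)\le r^2+\big(\mathbb Ez^2-(1-r)\big)^2+\tfrac1{16}\big(\mathbb E[z^2(t+2)]\big)^2 .$$
Moreover,
$$2\,\mathbb Ez^2\le\mathbb E[z^2(t+2)]=\mathbb Et+2-4r\le4(1-r).$$
So each of the last two terms in the bound for $\frac12S(f)$ is at most $(1-r)^2$, and
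$$S(f)\le2r^2+4(1-r)^2 .$$
This expression increases on $[\frac23,1]$ and equals $1.8496$ at $r=0.96$.

**Step 3: the bound in terms of $\varepsilon$.** Let $f$ be regular, and put $\varepsilon'=1-\frac12\mathbb E\mathsf h^2$. By (7), $\varepsilon'\le\varepsilon(f)$. Apply (4) to multiples of $e^{-2\kappa u}$ and optimize the multiple. Since $\int uP=\frac12\mathbb E\mathsf h^2\le1$, this gives
$$\Big|\int e^{-2\kappa u}(P-\Pi)\,du\Big|\le\sqrt{\varepsilon'} .$$
Because $\Pi'=-P$ and $\Pi(0)=1$, the function $\Psi$ of (15) satisfies
$$\mathbb E\Psi(\mathsf h)=\frac{\kappa}{1+\kappa}\Big(1+2\kappa\int e^{-2\kappa u}(P-\Pi)\,du\Big).$$
Lemma 2 and (3) now give
$$R_f(\lambda)\le R_*(\lambda)+\frac{2\sqrt{\varepsilon'}}{(1+\kappa)^3}\le\big(1+\sqrt{\varepsilon(f)}\,\big)R_*(\lambda).$$
By Lemma 1(3), $\limsup\varepsilon(f_n)\le\varepsilon(f)$ along regular approximations. The last bound therefore holds for every isotropic log-concave $f$, and Lemma 1(2) completes the proof. $\blacksquare$

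### D.2 Proof of Theorem 4

The lower bound is in Proposition 1. For the upper bound, let $f$ be regular and take $F(u)=\lambda u/(1+\lambda u)$. Since $0\le F\le1$,
$$\Psi=F-\tfrac13F^3\ge\frac{F}{1+F/2}=\frac{\lambda u}{1+\frac32\lambda u}. \tag{16}$$

Put $Y=\frac32\lambda H$ and $W=I+Y^{-1}$. For every symmetric $M$, completing the square gives $\operatorname{tr}W^{-1}\ge2\operatorname{tr}M-\operatorname{tr}(MWM)$. With $M=Y^{1/2}BY^{1/2}$, this reads
$$\operatorname{tr}\big[Y(I+Y)^{-1}\big]\ge2\operatorname{tr}(BY)-\operatorname{tr}(B^2Y)-\operatorname{tr}(BYBY).$$
Choose $B=(I+2\,\mathbb EY)^{-1}=(I+3\lambda\Sigma)^{-1}$. By (6), the expectation of the right side is at least $\operatorname{tr}(B\,\mathbb EY)$. Together with (16), this gives
$$\mathbb E\Psi(\mathsf h)\ge\frac1d\sum_i\frac{\lambda c_i}{1+3\lambda c_i}.$$
By Lemma 2,
$$R_f(\lambda)\le\sum_i\frac{c_i}{d}\cdot\frac{3c_i}{1+3\lambda c_i},$$
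and this extends to every log-concave $f$ by approximation.

The right side is the resolvent of $\sum_i(c_i/d)\,\delta_{3c_i}$, which is the Gaussian relaxation law dilated by $3$. By (1), the dilation multiplies SSA by $3$. Lemma 1(2) gives $S(f)\le3\,S(\mathcal N(0,\Sigma))$. $\blacksquare$
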